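# Eventual convexity of joint probabilistic constraints under normal mean-variance mixtures: the critical tail index grows with the number of rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $K$ linear inequalities that must hold jointly with probability at least $1-\epsilon$. The coefficient matrix is a linear image of a normal mean-variance mixture, so its rows share a mixing variable $W$ and may be correlated arbitrarily. To the law of $W$ we attach an index $r_*$, the rate of polynomial decrease of its univariate skewed mixture densities. If $r_*>K/2+2$, the feasible set is convex for all small $\epsilon$, with no restriction on the skewness or on the convex decision domain. If $K\ge2$ and $r_*<K/2+1$, this fails for a matrix with three columns and singular dispersion. Hence convexity at small $\epsilon$ holds for all matrices of all sizes exactly when $r_*=\infty$. For skew $t$ matrices with $K\ge2$ rows, the critical number of degrees of freedom lies between $K$ and $K+2$, even among positive definite dispersions.

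**Keywords:** Probabilistic constraints, Eventual convexity, Normal mean-variance mixtures, Generalized hyperbolic distributions, Copulas

## 1. Introduction

Our subject is the program

$$
\min\ c^Tx\quad\text{subject to}\quad P(x):=\mathbb P\{Vx\le D\}\ge1-\epsilon,\quad x\in Q. \tag{1}
$$

Here $Q\subseteq\mathbb R^n$ is convex, $D\in\mathbb R^K$, and $V$ is a random matrix with rows $v_1^T,\dots,v_K^T$. We write $M(\epsilon)$ for the feasible set. The constraint is *eventually convex* if $M(\epsilon)$ is convex for all small $\epsilon>0$.

### 1.1. Survey of literature

Kataoka [4] treated one Gaussian row. Henrion and Strugarek [3] introduced $r$-decreasing densities and proved eventual convexity for independent Gaussian rows. Elliptical rows linked by a copula were studied in [1, 9]. Van Ackooij and Malick [11] and Laguel et al. [5] handled nonseparable elliptical constraints by polar coordinates.

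Nguyen and Lisser [8] considered normal mean-variance mixture rows. They assume bounded mixing variables. At every $x\in Q$ they also require the sign conditions $\gamma_i^Tx<0$ and $\mu_i^Tx<D_i$ on the skewness and location vectors, together with spectral inequalities. For dependent rows, they approximate each mixing variable by a constant. Independent mixture rows were studied further in [10], and finite Gaussian mixtures in [6].

The closest later work is by Zhang and Lisser. In [12] they work with copula models and obtain eventual convexity for bounded mixing variables and for certain generalized hyperbolic rows. In [13] they show that univariate generalized hyperbolic densities are $r$-decreasing and apply this to separable constraints. They point out that their argument needs separability, because the skewness of $v_i^Tx$ varies with $x$.

We know of no earlier result that characterizes the admissible mixing laws, or that finds a critical tail index growing with the number of rows.

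### 1.2. Which mixing laws give convexity?

**Definition 1.1.** Let $W>0$ be a random variable and let $Z\sim N(0,I_m)$ be independent of $W$. We call $V$ a *mixture matrix* if

$$
v_i=A_i\xi,\qquad \xi=\mu+W\gamma+\sqrt W Z,
$$

with $\mu,\gamma\in\mathbb R^m$ and arbitrary matrices $A_i\in\mathbb R^{n\times m}$.

This includes every matrix whose entries jointly form a normal mean-variance mixture with positive definite dispersion. In that case one may take $|\mu|$ and $|\gamma|$ to be the Mahalanobis norms of the location and the skewness. The definition also allows zero entries and repeated or opposite rows.

Following [3], but without requiring strictness, we say that $f$ is *$r$-decreasing from $y_0>0$* if $y^rf(y)$ is nonincreasing on $[y_0,\infty)$.

**Definition 1.2.** The index $r_*=r_*(W)\in[-\infty,\infty]$ is the supremum of all $r$ such that, for every $\kappa>0$, the density of $\kappa W+\sqrt WZ_1$ is $r$-decreasing from some point.

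**Theorem 1.3.** *Let $W>0$ have an arbitrary law.*

*(a) Suppose $r_*>K/2+2$, and let $b\ge0$, $\kappa>0$. There is $\epsilon^*>0$, depending only on $K,b,\kappa$ and the law of $W$, such that $M(\epsilon)$ is convex for every $\epsilon\le\epsilon^*$. This holds for every $K$-row mixture matrix with $|\mu|\le b$ and $|\gamma|\le\kappa$, every $D$ and every convex $Q$.*

*(b) Suppose $K\ge2$ and $r_*<K/2+1$. There is a $K\times3$ mixture matrix, with singular dispersion, such that for $D=(1,\dots,1)$ and $Q=\mathbb R^3$ the set $M(\epsilon)$ is nonconvex for arbitrarily small $\epsilon$.*

*(c) Consequently, all constraints (1) given by mixture matrices with mixing variable $W$ are eventually convex if and only if $r_*=\infty$.*

Section 3 shows that $r_*=\infty$ for bounded and lognormal $W$ and for every generalized hyperbolic law with $\psi>0$. The skew $t$ law with $\nu$ degrees of freedom has $r_*=1+\nu/2$. For it, we also give a counterexample with positive definite dispersion whenever $K\ge2$ and $\nu<K$.

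Theorems 2.2 and 2.3 of [8] concern every $\epsilon$ on a restricted domain, while our result concerns small $\epsilon$ on every domain. Section 2.4 treats the copula models of [8]. For their Clayton model on a compact domain, we remove the sign and spectral conditions, the concavity assumption on the copula parameter, and the approximation of the mixing variables by constants.

## 2. Mixture constraints in linear programming

### 2.1. Preliminaries

We write $\phi$ and $\Phi$ for the standard normal density and distribution function. For $\kappa>0$, an integer $j\ge0$ and $y>0$, put

$$
k_j(y)=k_{j,\kappa}(y)=\mathbb E\Big[W^{-j/2}e^{-(y-\kappa W)^2/(2W)}\Big],\qquad I_j(y)=-\frac{yk_j'(y)}{k_j(y)}.
$$

These functions are finite and smooth. Since $k_1/\sqrt{2\pi}$ is the density of $\kappa W+\sqrt WZ_1$,

$$
r_*=\inf_{\kappa>0}\ \liminf_{y\to\infty}I_1(y).
$$

Let $\mathbb E_{j,y}$ denote expectation under the law of $W$ reweighted by the integrand of $k_j(y)$. Differentiation gives

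$$
I_j(y)=y\big(y\,\mathbb E_{j,y}[1/W]-\kappa\big),\qquad I_j'(y)=\kappa+\frac{2I_j(y)}y-y^3\operatorname{Var}_{j,y}(1/W). \tag{2}
$$

By Chebyshev's covariance inequality, reweighting the law of $W$ by a nonincreasing function cannot decrease $I_j$. In particular, $I_j\ge I_1$ for $j\ge1$.

**Lemma 2.1.** *If $k_{j+2}$ is $r$-decreasing from $y_0$, then $k_j$ is $(r-2)$-decreasing from $y_0$.*

*Proof.* The function $e^{-\kappa y}k_j(y)$ vanishes at infinity and has derivative $-ye^{-\kappa y}k_{j+2}(y)$. Hence

$$
y^{r-2}k_j(y)=\int_1^\infty e^{-\kappa y(t-1)}t^{1-r}\,(yt)^rk_{j+2}(yt)\,dt .
$$

The integrand is nonincreasing in $y\ge y_0$. ∎

The next lemma is used in both halves of Theorem 1.3. It replaces Laplace's method, which is unavailable for an arbitrary mixing law.

**Lemma 2.2.** *Suppose that $k_{1,\kappa'}$ is eventually nonincreasing for every $\kappa'>0$. Fix $\kappa>0$ and $j\ge1$, and suppose $s:=\liminf_{y\to\infty}I_j(y)<\infty$. Then there is a sequence $y_l\to\infty$ with the following property.*

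*Put $w_l=y_l/\kappa$, $U=w_l/W$ and $\mathbb E_l=\mathbb E_{j,y_l}$. If $\pi_l$ are uniformly bounded measurable functions on $(0,\infty)$ that converge to $\pi$ in $C^1$ near $1$, then*

$$
\mathbb E_l[\pi_l(U)]\to\pi(1),\qquad \mathbb E_l\big[\kappa y_l(U-1)\pi_l(U)\big]\to s\,\pi(1)+\pi'(1). \tag{3}
$$

*Proof.* Put $L=\sqrt{\kappa y_l}$ and $\zeta=L(U-1)$. There are three steps.

(i) We choose $y_l$ so that $\mathbb E_l\zeta\to0$ and $\mathbb E_l\zeta^2\to1$.

(ii) We show that $\zeta^2$ is uniformly integrable along a subsequence.

(iii) We deduce (3).

*Proof of (i).* Note that $s\ge0$. Take $t_l\to\infty$ with $I_j(t_l)\to s$, and let $y_l$ minimize $I_j(y)+(y-t_l)^2$ on $[t_l-1,t_l+1]$. Then $I_j(y_l)\to s$ and $y_l-t_l\to0$, so $I_j'(y_l)\to0$. By (2),

$$
I_j(y_l)=L\,\mathbb E_l\zeta,\qquad I_j'(y_l)=\kappa(1-\operatorname{Var}_l\zeta)+2I_j(y_l)/y_l .
$$

This gives (i).

*Proof of (ii).* Pass to a subsequence along which the law of $\zeta$ converges weakly to a law $\Lambda$. By (i), $\int\zeta\,d\Lambda=0$ and $\int\zeta^2d\Lambda\le1$. Fix $\tau\in\mathbb R$ and set

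$$
z=\frac{y_l-\kappa W}{\sqrt W}=\frac{\zeta}{\sqrt U},\qquad \tilde z=2z+\tau\sqrt U .
$$

For large $l$ we have $k_{1,2\kappa}'(2y_l+\tau\sqrt{w_l})\le0$. Up to a positive factor, this says

$$
\mathbb E_l\Big[U^{1-j/2}\,\tilde z\,e^{(z^2-\tilde z^2)/2}\Big]\ge0 .
$$

Since $z=L(U^{1/2}-U^{-1/2})$, we have $U^{\pm1/2}\le1+|z|/L$. So for $L\ge2|\tau|+1$ we get $|\tilde z-2z|\le|\tau|+|z|/2$, and the integrand is bounded uniformly in $l$. As a function of $\zeta$, it converges locally uniformly. Therefore

$$
\Psi(\tau):=\int(2\zeta+\tau)\,e^{(\zeta^2-(2\zeta+\tau)^2)/2}\,d\Lambda(\zeta)\ge0\qquad\text{for all }\tau .
$$

Now use the identity $(2\zeta+\tau)^2-\zeta^2+\tau^2/3=\frac43(\tau+\frac32\zeta)^2$ and Fubini's theorem. With $C=\sqrt{3\pi/2}$,

$$
\int\Psi(\tau)e^{-\tau^2/6}d\tau=\frac C2\int\zeta\,d\Lambda,\qquad
\int\tau\Psi(\tau)e^{-\tau^2/6}d\tau=\frac{3C}4\int(1-\zeta^2)\,d\Lambda .
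$$

The first integral is zero, so $\Psi=0$ almost everywhere. The second then gives $\int\zeta^2d\Lambda=1=\lim\mathbb E_l\zeta^2$, which proves (ii).

*Proof of (iii).* We have $U\to1$ in probability, which gives the first limit in (3). The second expectation in (3) equals

$$
I_j(y_l)\pi_l(1)+\mathbb E_l\Big[\zeta^2\,\frac{\pi_l(U)-\pi_l(1)}{U-1}\Big].
$$

The quotient is uniformly bounded for large $l$ and tends to $\pi'(1)$ in probability. Steps (i) and (ii) finish the proof. ∎

**Lemma 2.3.** *If $r_*>0$, then $\liminf_{y\to\infty}I_j(y)\ge r_*+(j-1)/2$ for all $\kappa>0$ and $j\ge1$.*

*Proof.* Assume the lower limit $s$ is finite, and put $p=(j-1)/2$. Apply Lemma 2.2 with $\pi_l(u)=\pi(u)=\min(u^{-p},2)$.

The law $\mathbb E_{1,y_l}$ is $\mathbb E_l$ reweighted by $U^{-p}$, and $U^{-p}/\pi(U)$ is nondecreasing in $W$. Chebyshev's inequality gives

$$
I_1(y_l)\le\frac{\mathbb E_l[\kappa y_l(U-1)\pi(U)]}{\mathbb E_l[\pi(U)]}\longrightarrow s-p .
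$$

Thus $r_*\le s-p$. ∎

### 2.2. Dependent joint constraints: convexity

By Lemma 2.3, $r_*>K/2+2$ implies $\liminf I_{K+1}>K+2$. So Theorem 1.3(a) follows from the next statement, which gives explicit constants.

**Theorem 2.4.** *Let $V$ be a $K$-row mixture matrix with $|\mu|\le b$ and $|\gamma|\le\kappa$, where $\kappa>0$. Suppose $k_{K+1,\kappa}$ is $r$-decreasing from $y_0$ for some $r>K+2$. Put*

$$
\theta=1-\frac{K+2}r,\qquad R=b+\max\Big\{y_0,\ \frac{2b}\theta+\frac{2\kappa b^2}{\theta^2}\Big\},\qquad
\epsilon^*=\mathbb E\,\Phi\Big(-\frac{R+b+\kappa W}{\sqrt W}\Big).
$$

*Then $P$ is concave on the convex set*

$$
\Omega=\{x:\ R|A_i^Tx|\le D_i,\ i=1,\dots,K\}.
$$

*For $\epsilon\le\epsilon^*$, the set $M(\epsilon)$ is contained in $\Omega$ and is convex.*

Decrease along rays is a familiar source of convexity for symmetric laws; see [5, 11], and [7] for error probabilities in communication. Here we apply it to a conditional second moment, in a subspace of dimension $K+1$ that contains the skewness vector. This is what gives the coefficient $1/2$ in Theorem 1.3.

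*Proof.* There are four steps.

(i) We normalize the data.

(ii) We prove a radial inequality in dimension $K+1$.

(iii) We deduce that $P$ is concave on $\Omega$.

(iv) We show that $M(\epsilon)\subseteq\Omega$.

*Proof of (i).* For the concavity claim we may assume $\Omega\neq\emptyset$, so $D\ge0$. A row with $D_i=0$ vanishes on $\Omega$ and can be replaced by the inequality $0\le1$. After rescaling rows, all $D_i=1$.

By appending unused coordinates to $\xi$, we may assume $|\gamma|=\kappa$ and $m\ge K+1$.

We may also assume that $W$ is bounded. Indeed, conditioning on $W\le T$ does not decrease $I_{K+1}$, and the resulting probability functions converge pointwise to $P$ as $T\to\infty$.

*Proof of (ii).* Let $\mathcal L\subseteq\mathbb R^m$ be a subspace of dimension $K+1$ containing $\gamma$. Let $\eta$ and $\mu_0$ be the projections of $\xi$ and $\mu$ on $\mathcal L$. Write $\eta-\mu_0=ye$ with $y\geq0$ and $|e|=1$, and define

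$$
f_j(\eta)=(2\pi)^{-(K+1)/2}\,e^{\gamma\cdot(\eta-\mu_0)-\kappa y}\,k_j(y).
$$

Then $f_{K+1}$ is the density of $\eta$, and $f_{K-1}=f_{K+1}\,\mathbb E[W\mid\eta]$.

Let $a\in\mathbb R^m$ have components $a_0\in\mathcal L$ and $a_1\perp\mathcal L$. Put $\beta=a_1\cdot\mu$, $\rho=|a_1|$ and $\ell=a_0\cdot\eta+\beta$. Given $(\eta,W)$, the variable $a\cdot\xi$ has law $N(\ell,W\rho^2)$. Hence

$$
S_a(\eta):=f_{K+1}(\eta)\,\mathbb E[(a\cdot\xi)^2\mid\eta]=\ell^2f_{K+1}+\rho^2f_{K-1}.
$$

We claim that

$$
KS_a+\eta\cdot\nabla S_a\le0\qquad\text{for }|\eta|\ge R. \tag{4}
$$

In this region $y\ge R-b$. By Lemma 2.1, $I_{K+1}\ge r>3$ and $I_{K-1}\ge r-2>1$. It follows that $(1-\theta)I_j\ge j+1$ for $j=K\pm1$.

Let $d=|\gamma-\kappa e|$. Since $|\gamma|=\kappa$, we have $e\cdot(\gamma-\kappa e)=-d^2/(2\kappa)$. Therefore

$$
\eta\cdot(\gamma-\kappa e)\le-\frac{yd^2}{2\kappa}+bd\le\frac{\kappa b^2}{2y}.
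$$

Also $\nabla\log f_j=\gamma-\kappa e-(I_j/y)e$ and $\eta\cdot e\ge y-b$. So for $j=K\pm1$,

$$
J_j:=-\eta\cdot\nabla\log f_j-(j+1)\ \ge\ I_j\Big(\theta-\frac by-\frac{\kappa b^2}{2y}\Big)\ \ge\ \frac\theta2I_j .
$$

Using $\eta\cdot\nabla\ell=\ell-\beta$, $|\beta|\le b\rho$ and $J_{K+1}\ge3\theta/2$, we obtain

$$
\begin{aligned}
KS_a+\eta\cdot\nabla S_a&=-(J_{K+1}\ell^2+2\beta\ell)f_{K+1}-J_{K-1}\rho^2f_{K-1}\\
&\le\rho^2\Big(\frac{2b^2}{3\theta}f_{K+1}-\frac\theta2I_{K-1}f_{K-1}\Big).
\end{aligned}
$$

By (2), $f_{K+1}/f_{K-1}=(I_{K-1}+\kappa y)/y^2$. The choice of $R$ gives

$$
b^2\frac{f_{K+1}}{f_{K-1}}\le I_{K-1}\Big(\frac{b^2}{y^2}+\frac{\kappa b^2}y\Big)\le\frac{3\theta^2}4I_{K-1}.
$$

This proves (4).

*Proof of (iii).* For $p\ge3$, let

$$
N(u)=\Big(\frac1K\sum_i(u_i)_+^p\Big)^{1/p}.
$$

This function is convex, positively homogeneous, at most $\max_i(u_i)_+$, and $C^2$ where it is positive. Let $G$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[1+1/p,\infty)$.

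The function $G\circ N$ has bounded first and second derivatives, so $q_p(x)=\mathbb E\,G(N(Vx))$ is $C^2$. Moreover, $q_p\to1-P$ pointwise as $p\to\infty$. It therefore suffices to show that $q_p$ is convex on $\Omega$.

Fix $x\in\Omega$ and $h\in\mathbb R^n$. Since $G'\ge0$ and $N$ is convex,

$$
h^T\nabla^2q_p(x)h\ge\mathbb E\Big[G''(N(Vx))\,\big(\nabla N(Vx)\cdot Vh\big)^2\Big]. \tag{5}
$$

Choose $\mathcal L$ to contain $\gamma,A_1^Tx,\dots,A_K^Tx$. Then $Vx=B\eta$, where $(B\eta)_i=(A_i^Tx)\cdot\eta$. For a unit vector $\omega\in\mathcal L$, put $N_\omega=N(B\omega)\le1/R$. Directions with $N_\omega=0$ contribute nothing to (5).

If $N_\omega>0$ and $\eta=t\omega$ with $t>0$, then $\nabla N(Vx)\cdot Vh=a(\omega)\cdot\xi$. Here $a(\omega)=\sum_i\partial_iN(B\omega)A_i^Th$ does not depend on $t$. In polar coordinates, the right side of (5) is thus the integral over $\omega$ of

$$
\int_0^\infty G''(tN_\omega)\,t^KS_{a(\omega)}(t\omega)\,dt
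=-\frac1{N_\omega}\int_0^\infty G'(tN_\omega)\,\frac d{dt}\big[t^KS_{a(\omega)}(t\omega)\big]\,dt .
$$

The factor $G'(tN_\omega)$ vanishes unless $t\ge1/N_\omega\ge R$. By (4), the expression is nonnegative.

*Proof of (iv).* Return to the original data, and suppose $D_i<R|A_i^Tx|$ for some $i$. If $A_i^Tx=0$, then $D_i<0$ and $P(x)=0$. Otherwise, with $u=A_i^Tx/|A_i^Tx|$,

$$
1-P(x)>\mathbb P\{u\cdot\xi>R\}\ge\epsilon^* .
$$

So for $\epsilon\le\epsilon^*$, the set $M(\epsilon)$ is a superlevel set of a concave function on $Q\cap\Omega$. ∎

### 2.3. Dependent joint constraints: nonconvexity

The idea behind Theorem 1.3(b) is that $K-1$ rows can confine a Gaussian vector to a small simplex whose volume grows like $W^{(K-2)/2}$. This makes the tail seen by the last row heavier. We then turn a failure of concavity in one variable into a nonconvex level set by adjusting another variable. That mechanism is familiar from Debreu and Koopmans [2].

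**Lemma 2.5.** *Let $K\ge2$ and $s<K/2+1$. There are a centered Gaussian vector $X\in\mathbb R^{K-1}$ and $t_0>0$ such that $\Pi(t)=\mathbb P\{\max_iX_i\le t\}$ satisfies*

$$
c_0:=(2-s)\Pi(t_0)+\tfrac12t_0\Pi'(t_0)>0 .
$$

*Moreover, $\Pi$ is smooth, $\Pi'>0$, and $\Pi'$ and $\Pi''$ decay faster than any power at $\pm\infty$.*

*Proof.* Let $\bar Z$ be the average of $Z_1,\dots,Z_{K-1}$, and put $X_i=Z_i-\bar Z+\delta\bar Z$.

For $\delta=0$, the vector $X$ is standard normal on a subspace of dimension $K-2$. On that subspace, $\{\max_iX_i\le t\}$ is $t$ times a fixed simplex, which is a point if $K=2$. Hence, as $t\downarrow0$,

$$
\Pi(2t)/\Pi(t)\to2^{K-2}>2^{2s-4}.
$$

Fix $t>0$ and then a small $\delta>0$ such that $\Pi(2t)/\Pi(t)>2^{2s-4}$. Now $\max_iX_i$ is the sum of a variable with Gaussian tails and an independent nondegenerate normal variable. This gives the stated regularity. The mean value theorem for $u\mapsto\log\Pi(e^u)$ gives $t_0$ with $t_0\Pi'(t_0)/\Pi(t_0)>2s-4$. ∎

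*Proof of Theorem 1.3(b).* We distinguish two cases.

**Case 1: for some $\kappa$, we have $k_1'(y)>0$ at arbitrarily large $y$.** Take all rows equal to $(\kappa W+\sqrt WZ_1,\ \sqrt WZ_2,\ 0)$. With $z=(y-\kappa W)/\sqrt W$,

$$
P(1/y,\,t/y,\,0)=\mathbb E\,\Phi\big(z/\sqrt{1+t^2}\big).
$$

This is even in $t$. Since $z\le yz/(\kappa W)$, its second derivative at $t=0$ is

$$
-\mathbb E[z\phi(z)]\ge-\frac y\kappa\,\mathbb E\Big[\frac{z\phi(z)}W\Big]=\frac{y\,k_1'(y)}{\kappa\sqrt{2\pi}}>0 .
$$

So for small $t\ne0$, both points $(1/y,\pm t/y,0)$ have strictly larger probability than their midpoint. These probabilities tend to $1$ as $y\to\infty$, which proves the claim.

**Case 2: every $k_{1,\kappa}$ is eventually nonincreasing.** We show that $M(\epsilon)$ is nonconvex for every $\epsilon\in(0,1/2)$.

Choose $\kappa$ with $s=\liminf I_1<K/2+1$. Take $X,\Pi,t_0,c_0$ from Lemma 2.5, and take $y_l,w_l$ from Lemma 2.2 with $j=1$. Define

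$$
v_i=\big(\sqrt WX_i,\ -W-\sqrt WZ_K,\ 0\big)\quad(i<K),\qquad v_K=\big(0,\ 0,\ \kappa W+\sqrt WZ_{K+1}\big).
$$

This is a mixture matrix with $\mu=0$ and $\gamma=(0,\dots,0,1,\kappa)\in\mathbb R^{K+1}$. For $x_1,x_3>0$,

$$
P(x)=\mathbb E\Big[H_x(W)\,\Phi\Big(\frac{1/x_3-\kappa W}{\sqrt W}\Big)\Big],\qquad
H_x(w)=\mathbb E\,\Pi\Big(\frac{w^{-1/2}+x_2w^{1/2}+x_2Z_K}{x_1}\Big).
$$

The functions $x_1\partial_1H_x$ and $x_1^2\partial_1^2H_x$ are uniformly bounded, because $t\Pi'(t)$ and $t^2\Pi''(t)$ are bounded.

The function $P(x_1,0,0)=\mathbb E\,\Pi(W^{-1/2}/x_1)$ has negative derivative and decreases from $1$ to $\Pi(0)\le1/2$. Let $\bar x>0$ be the point where it equals $1-\epsilon$, and set

$$
x_2=t_0\bar x/\sqrt{w_l},\qquad x_3=1/y_l .
$$

By dominated convergence and the intermediate value theorem, for large $l$ we can choose $x_1$ with $P(x)=1-\epsilon$ and $x_1\to\bar x$. At these points, $\partial_1P$ has a negative limit and $\partial_1^2P$ is bounded.

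Put $B_l=y_lk_1(y_l)/\sqrt{2\pi}$. Then $B_l\to0$, because $k_1$ is integrable and eventually nonincreasing. Put $\pi_l(u)=H_x(w_l/u)$. These functions lie in $[0,1]$ and converge in $C^1$ on $[1/2,2]$ to $\pi(u)=\Pi(t_0/\sqrt u)$. Differentiating $P$ and using (3), we get

$$
x_3\partial_3P=-B_l\,\mathbb E_l[\pi_l(U)]=O(B_l),\qquad x_3\partial_1\partial_3P=O(B_l),
$$

$$
x_3^2\partial_3^2P=B_l\,\mathbb E_l\big[\big(2-\kappa y_l(U-1)\big)\pi_l(U)\big]=(c_0+o(1))B_l .
$$

Let $h=(h_1,0,x_3)$ with $h_1=-x_3\partial_3P/\partial_1P=O(B_l)$. For large $l$,

$$
\nabla P\cdot h=0,\qquad h^T\nabla^2P\,h=(c_0+o(1))B_l>0,
$$

where only derivatives in $x_1$ and $x_3$ are involved. Thus $P(x\pm th)>1-\epsilon=P(x)$ for small $t\neq0$.

Finally, increase the first coordinate of all three points slightly. The endpoints stay feasible, while the midpoint becomes infeasible because $\partial_1P<0$. ∎

Part (c) of Theorem 1.3 follows from (a) when $r_*=\infty$, and from (b) with $K$ large otherwise.

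### 2.4. Independent rows and copulas

When the rows are independent, or their events are linked by a fixed Archimedean copula, the required index does not grow with $K$.

**Corollary 2.6.** *Let each $v_i$ be a one-row mixture matrix with its own mixing variable $W_i$, where $r_*(W_i)>5/2$. Put $P_i(x)=\mathbb P\{v_i^Tx\le D_i\}$. Suppose $P=C(P_1,\dots,P_K)$ for an Archimedean copula $C$ that does not depend on $x$. Then $M(\epsilon)$ is convex for all $\epsilon$ below a positive threshold independent of $D$ and $Q$.*

*Proof.* Apply Theorem 2.4 to each row, obtaining $\Omega_i$ and $\epsilon_i^*$. Since $C(u)\le\min_iu_i$, for $\epsilon\le\min_i\epsilon_i^*$ the feasible set lies in $\bigcap_i\Omega_i$, where every $P_i$ is concave. The constraint reads $\sum_i\varphi(P_i(x))\le\varphi(1-\epsilon)$, where the generator $\varphi$ of $C$ is convex and decreasing. ∎

We now take the decision-dependent Clayton model of [8, Theorem 2.6] and keep the expectation over the mixing variables. Let $\Sigma_i$ be positive definite, put $\sigma_i(x)=\sqrt{x^T\Sigma_ix}$, and define

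$$
g_i(x,w)=\frac{D_i-(\mu_i+w\gamma_i)^Tx}{\sqrt w\,\sigma_i(x)},\qquad
C_\vartheta(u)=\Big(\sum_iu_i^{-\vartheta}-K+1\Big)^{-1/\vartheta}.
$$

**Theorem 2.7.** *Let $(W_1,\dots,W_K)$ have any joint law on $(0,T]^K$. Let $Q$ be compact and convex with $0\notin Q$, and let $\vartheta$ be a positive $C^2$ function near $Q$. Suppose*

$$
P(x)=\mathbb E\,C_{\vartheta(x)}\big(\Phi(g_1(x,W_1)),\dots,\Phi(g_K(x,W_K))\big).
$$

*Then $M(\epsilon)$ is convex for all $\epsilon$ below a positive threshold independent of $D$.*

*Proof.* Choose $L$ such that $|(\mu_i+w\gamma_i)^Th|\le L\sigma_i(h)$ for all $i$, $h$ and $w\in(0,T]$. For a large $R\ge3L$, let

$$
\Omega=\{x\in Q:\ R\sigma_i(x)\le D_i\text{ for all }i\}.
$$

On $\Omega$ we have $g_i(x,w)\ge(R-L)/\sqrt w$. Fix the values $w_i$, and let primes denote derivatives in a direction $h$ at $x\in\Omega$.

For one row, drop the index $i$ and put $a=\sigma'/\sigma$ and $H=\sigma(h)/\sigma(x)$. Then $\sigma''/\sigma=H^2-a^2$. Since $g\sigma$ is affine in $x$,

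$$
|g'+ag|\le\frac{LH}{\sqrt w}\le\frac{gH}2,\qquad g''=-2ag'-(H^2-a^2)g .
$$

So $|a|\le|g'|/g+H/2$, and hence $2|ag'|/g+a^2\le7g'^2/g^2+H^2/2$. For $g\ge4$, the function $q=\Phi(-g)$ therefore satisfies

$$
q''=g\phi(g)\Big(g'^2+\frac{2ag'}g+H^2-a^2\Big)\ge\tfrac12g\phi(g)\,(g'^2+H^2).
$$

The function $\bar C(\vartheta,q)=1-C_\vartheta(1-q_1,\dots,1-q_K)$ is smooth near $q=0$. At $q=0$ it satisfies $\bar C=0$ and $\partial_{q_i}\bar C=1$. Hence its first two derivatives in $\vartheta$ are $O(\sum_iq_i)$.

Compactness of $Q$ gives $|\vartheta'|=O(H_i)$ and $|\vartheta''|=O(H_i^2)$ for every $i$. Also $q_i\le\phi(g_i)\le1$ and $|q_i'|=\phi(g_i)|g_i'|$. For large $R$, the chain rule yields

$$
\bar C''\ge\frac12\sum_iq_i''-c_1\sum_i\big(q_i'^2+|q_i'|H_i+q_iH_i^2\big)\ge\sum_i\phi(g_i)(g_i'^2+H_i^2)\Big(\frac{g_i}4-c_2\Big)\ge0 .
$$

The constants $c_1,c_2$ do not depend on $D$, $R$ or the $w_i$. Taking expectations shows that $P$ is concave on $\Omega$.

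Finally, $C_\vartheta(u)\le\min_iu_i$. So every $x\in Q\setminus\Omega$ satisfies

$$
1-P(x)>\min_i\mathbb E\,\Phi\big(-(R+L)/\sqrt{W_i}\big).
$$

The right side is the required threshold. ∎

## 3. Examples

### 3.1. Values of the index

**Proposition 3.1.** *(i) Suppose that, on some interval $(T,\infty)$, the law of $W$ has density $w^{-r}h(w)$ with $h\ge0$ nonincreasing, possibly zero. Then $r_*\ge r$.*

*(ii) If $\mathbb EW^\alpha=\infty$ for some $\alpha>0$, then $r_*\le1+\alpha$.*

*Proof.* (i) Fix $\kappa>0$ and $r'<r$. For large $y$, the function $w\mapsto y(y/w-\kappa)-r'$ changes sign once, from positive to negative, at a point $w^*>T$. By (2) and the monotonicity of $h$,

$$
-yk_1'-r'k_1\ge h(w^*)\big(-y\tilde k'-r'\tilde k\big),
$$

where

$$
\tilde k(y)=\int_T^\infty w^{-r-1/2}e^{-(y-\kappa w)^2/(2w)}dw
=y^{1/2-r}\int_{T/y}^\infty t^{-r-1/2}e^{-y(1-\kappa t)^2/(2t)}dt .
$$

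Apply Laplace's method to the last integral and to its derivative in $y$. The contribution of the moving endpoint is exponentially small, and we obtain $-y\tilde k'/\tilde k\to r$. So $I_1\ge r'$ for large $y$.

(ii) If $r_*>1+\alpha$, then $\mathbb E(W+\sqrt WZ_1)_+^\alpha<\infty$. But this expectation is at least $\frac12\mathbb EW^\alpha$. ∎

Generalized hyperbolic laws have mixing density proportional to $w^{\lambda-1}e^{-(\chi/w+\psi w)/2}$. For them, the lower bounds on $r_*$ are also contained in [13, Theorem 6].

| Mixing variable | $r_*$ | Eventual convexity for all $K$-row mixture matrices |
|---|---|---|
| Bounded, any law | $\infty$ | for every $K$ |
| Lognormal or Weibull | $\infty$ | for every $K$ |
| Generalized hyperbolic case, $\psi>0$ | $\infty$ | for every $K$ |
| Skew $t$ case, $\psi=0$, $\lambda=-\nu/2$ | $1+\nu/2$ | holds if $\nu>K+2$; fails if $K\ge2$ and $\nu<K$ |

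If $W\le T$, then (2) gives $I_j(y)\ge y(y/T-\kappa)$. Taking $r=2K+4$ in Theorem 2.4, we may use

$$
R=b+\max\big\{\kappa T+\sqrt{(2K+4)T},\ 4b+8\kappa b^2\big\}.
$$

### 3.2. Skew $t$ matrices with positive definite dispersion

For skew $t$ laws, the failure does not depend on singular dispersion.

**Theorem 3.2.** *Let $K\ge2$ and $0<\nu<K$. There is a $K\times3$ skew $t$ matrix with $\nu$ degrees of freedom and positive definite dispersion such that, for $D=(1,\dots,1)$ and $Q=\mathbb R^3$, the set $M(\epsilon)$ is nonconvex for every sufficiently small $\epsilon>0$.*

*Proof.* Put $\alpha=\nu/2$, so that $W$ has density $Cw^{-1-\alpha}e^{-\chi/(2w)}$. Apply Lemma 2.5 with $s=1+\alpha$. Let $Z^{(1)},\dots,Z^{(K)}$ be further independent standard normal vectors in $\mathbb R^3$, and set

$$
v_i=(\sqrt WX_i,-W,0)+\delta\sqrt WZ^{(i)}\quad(i<K),\qquad v_K=(0,0,W)+\delta\sqrt WZ^{(K)} .
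$$

The dispersion is positive definite for $\delta>0$.

For $x_1,x_3>0$, put $x^t=(tx_1,t^2x_2,t^2x_3)$ and substitute $W=u/t^2$. Given $u$, the failure probability is exponentially small in $1/u$ as $u\to0$, uniformly in $t,\delta\le1$. Dominated convergence then gives

$$
\lim_{\delta\downarrow0}\lim_{t\downarrow0}\frac{1-P(x^t)}{Ct^\nu}=F(x):=\int_0^\infty\Big[1-\Pi\Big(\frac{u^{-1/2}+x_2u^{1/2}}{x_1}\Big)\mathbf 1_{\{ux_3\le1\}}\Big]u^{-1-\alpha}du .
$$

Consider $x=(1,\ t_0/\sqrt y,\ 1/y)$ as $y\to\infty$. By dominated convergence, $\partial_1F$ has a finite positive limit and $\partial_1^2F$ is bounded. Differentiating at the endpoint $u=1/x_3$ gives

$$
x_3\partial_3F=O(y^{-\alpha}),\qquad x_3\partial_1\partial_3F=O(y^{-\alpha}),\qquad x_3^2\partial_3^2F=-(c_0+o(1))y^{-\alpha}.
$$

As in Case 2 of Section 2.3, for large $y$ there is a direction along which $F$ has zero first derivative and negative second derivative. So there are a small vector $h$ and a number $F_0>0$ with

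$$
F(x\pm h)<F_0<F(x).
$$

These strict inequalities persist for some fixed $\delta>0$ and all small $t$. The map $x\mapsto x^t$ is linear, so $M(CF_0t^\nu)$ is nonconvex for all small $t$. ∎

## 4. Conclusion

For mixture matrices with arbitrary correlation and skewness, a single index of the mixing law governs eventual convexity. The property holds for every number of rows exactly when $r_*=\infty$. For $K\ge2$ rows, the critical index lies between $K/2+1$ and $K/2+2$.

We have not settled the cases inside this interval. For positive definite dispersions, we have proved the negative result only for skew $t$ laws. The thresholds $\epsilon^*$ do not depend on $n$, $D$, $Q$ or the matrices $A_i$, but they can be very small, and we do not claim that they are optimal.
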